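# On barren plateaus and spare qubits in circuits of local 2-designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uvarov and Biamonte bounded the gradient variance of a variational circuit from below using the width of a causal cone, and suggested that the layout of the circuit affects its trainability. We determine how much can be gained by inserting blocks into a deep circuit. We work in their model, where circuits are noiseless and all blocks are independent exact local 2-designs. Take $T$ sweeps of two-qubit blocks on $n$ qubits, each sweep connecting the register and acting at most twice on each qubit. Add $k$ spare qubits and insert further blocks with unrestricted connectivity. For fixed $k\ge1$, every original block can be given an inverse-polynomial gradient variance for single-qubit observables if and only if $T=O(\log^{k+1}n)$. For $T=n^{\Theta(1)}$, the number of spare qubits required is $\Theta(\log n)$. We also separate hardware topologies. On a line or ring, inverse-polynomial normalized variance in every block implies efficient classical simulation at all parameter values. On a line with side qubits at constant spacing, the same condition is compatible with universal quantum computation.

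## I. Introduction

A variational quantum algorithm tunes a parametrized circuit to lower the expected value of a Hamiltonian. For sufficiently random circuits, the derivatives of this cost are exponentially small in the number of qubits [2], and for shallow circuits their size depends on the locality of the cost [3]. Uvarov and Biamonte [1] gave a lower bound for any layout of local 2-designs, which decays exponentially in the causal cone width of each Pauli term. They also observed larger gradients near the ends of an open chain, and suggested that some hardware topologies may suit variational algorithms better than others.

Later work improved the bound for a given layout. Napp [4] proved a lower bound on the cost variance that is exponential in depth times locality. He also proved an upper bound that decreases with the number of times the circuit connects the whole register. Zhang, Liu and Zhang [5] bounded each derivative from below using paths through the circuit, and deduced the absence of plateaus when each qubit meets at most logarithmically many blocks.

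For deeper circuits, several proposals add resources. Mid-circuit measurements with feedforward keep the cost variance large [6]. One ancilla per qubit does the same, and further gadgets restore the gradients of selected parameters [7]. A large cost variance can, however, coexist with many untrainable parameters [8]. A scheme with logarithmically many control qubits improves the gradient variance but leaves it exponentially small [9].

Here we ask how many extra qubits are needed to keep *every* block off the plateau when the only allowed operation is a random block. We prove a lower bound and give a construction that matches it up to constants in the exponent and polynomial factors in $n$. To our knowledge, no such trade-off was known.

We then turn to hardware. It has been argued that provable absence of plateaus tends to imply classical simulability [10], and average-case simulation is known for random parameters [11]. On the other hand, two-dimensional circuits of finite local depth are hard to simulate in the worst case [5,12]. We prove a worst-case simulation theorem for the line and the ring, and show that regularly spaced side qubits already restore hardness.

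The rest of this section fixes notation and states the results. Section II relates variances to the circuit diagram. Sections III–V contain the proofs of the theorems, and Section VI discusses their limits.

### A. Basic definitions and notation

**Definition 1 (Ansatz).** An *ansatz* is a sequence of independent random blocks $G_1,\dots,G_M$, applied in this order to $|0\cdots0\rangle$. The block $G_t$ is an exact unitary 2-design on a set of qubits $e_t$. *Time $t$* is the moment just after $G_t$.

The cost $E$ is the expected value of $H=\sum_i c_ih_i\ne0$ in the output state. The $h_i$ are distinct nontrivial Pauli strings, and $\|c\|^2=\sum_i c_i^2$. We write $|h|$ for the number of qubits in the support of $h$. Every qubit on which $H$ acts is assumed to meet at least one block.

**Definition 2 (Paths).** A *wire* is a piece of a qubit line between consecutive blocks, or before the first block, or after the last. A *route* follows wires forward in time and may change qubit inside a block. Its *length* is the number of blocks it passes. A *path* is a route from an input to an output. A block is in the *causal cone* of $h$ if it lies on a path ending in the support of $h$.

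**Definition 3 (Sweeps and extensions).** A run of consecutive blocks *connects* a set of qubits if that set lies in one component of the hypergraph formed by these blocks. A *sweep* is a run of two-qubit blocks that acts at most twice on each qubit. A *$k$-extension* of an ansatz $U$ is obtained by adding $k$ *spare qubits* and inserting any blocks anywhere in the sequence. The original qubits are called *data qubits*, and the original blocks keep their order.

**Example 1.** Two consecutive layers of the checkerboard ansatz form a sweep that connects all qubits. So does the staircase $(1,2),(2,3),\dots,(n-1,n)$.

If the inserted blocks can take the value $\mathbb 1$, as Haar-random blocks can, an extension prepares every state that $U$ prepares.

### B. Barren plateaus

As in [1], a parameter enters its block in the form $G=G_Ae^{-\mathrm i\theta F}G_B$. Here $F$ is a nontrivial Pauli string, and $G_A,G_B$ are independent 2-designs on the qubits of $G$. The derivative has mean zero, and we put
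$$V_G(H)=\operatorname{Var}\partial_\theta E .$$
We call $G$ *$\varepsilon$-active* if $V_G(H)\ge\varepsilon\|c\|^2$.

The bound of [1] for a block in layer $l_c$ of $l$ gives
$$V_G(H)\ge 2\,(3/4)^{l-l_c}\sum_i c_i^2\,3^{-w_i}. \tag{1}$$
The sum runs over the terms whose causal cone contains $G$, and $w_i$ is the number of qubits in that cone. Reference [1] requires each layer to cover all qubits. This can always be arranged with one-qubit blocks, which by Proposition 1 below do not change the variances of the other blocks.

### C. Statement of main results

For $0<\varepsilon\le2$ and $T\ge2$, write
$$N=\lfloor\log_{5/4}(2/\varepsilon)\rfloor,\qquad \mu=(k+1)\,T^{1/(k+1)} .$$

The first theorem allows any Hamiltonian, any connectivity and blocks of any size.

**Theorem 1.** *Divide an ansatz on $n+k$ qubits into runs of consecutive blocks, called rounds. Suppose that each round has a connected component of at least $n$ qubits, called its core. If $N\le n-2$, then fewer than*
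$$\binom{2N+k+2}{k+1}$$
*rounds contain an $\varepsilon$-active block acting within their core.*

The core may change from round to round. The next theorem gives the matching construction.

**Theorem 2.** *Let $U$ consist of $T\ge2$ sweeps on $n$ qubits, and let $k\ge1$. There is an explicit $k$-extension of $U$, with $O((n+k)T)$ inserted two-qubit blocks of unrestricted range, such that for every block $G$ of the extension and every $H$ on the data qubits,*
$$V_G(H)\ge\sum_i c_i^2\left(n^{-19}\,5^{-24\mu}\right)^{|h_i|}. \tag{2}$$
*The sum runs over the terms whose causal cone contains $G$. If $G$ is a block of $U$, it includes all terms.*

Take $T=\operatorname{poly}(n)$, $k=\lceil\log_2T\rceil$ and terms of bounded locality. Each causal cone then covers all data qubits, so every weight multiplying $c_i^2$ in (1) is exponentially small. Every weight in (2) is inverse-polynomial.

To combine the theorems, let $\varepsilon_k(U)$ be the supremum of $\min V_G(h)$ over all $k$-extensions. The minimum is over the blocks $G$ of $U$ and the single-qubit Pauli operators $h$ on the data qubits.

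**Corollary 1.** *Let $U$ consist of $T$ sweeps, each connecting all $n$ qubits. For $1\le k\le\frac12\log_2T$,*
$$n^{-19}\,5^{-24\mu}\le\varepsilon_k(U)\le\tfrac52\,(4/5)^{\min\{n,\;\mu/11\}}. \tag{3}$$
*For fixed $k\ge1$, we have $\varepsilon_k(U)\ge1/\operatorname{poly}(n)$ if and only if $T=O(\log^{k+1}n)$. For $T=n^{\Theta(1)}$, the number of spare qubits necessary and sufficient for an inverse-polynomial value is $\Theta(\log n)$.*

The last theorem restricts the connectivity.

**Theorem 3.**

*(a) Suppose that every block acts on two neighbouring qubits of an $n$-qubit line or ring, and that every block is $\varepsilon$-active for some fixed $H$. Then, for every choice of the block unitaries and at every time, the state has Schmidt rank at most $4^N\le(2/\varepsilon)^{6.3}$ between $\{1,\dots,j\}$ and its complement, for all $j$. Any Pauli expectation value can be computed with $\operatorname{poly}(n,M,1/\varepsilon)$ arithmetic operations.*

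*(b) Attach a side qubit to every $m$-th site of a line of $n$ data qubits. Let $U$ consist of $T\ge2$ nearest-neighbour sweeps on the line, with $n\ge m\lceil\log_2T\rceil$. Then $U$ has an extension with $O(nT)$ two-qubit blocks, all on edges of this graph, such that*
$$V_G(H)\ge(2T)^{-168\,mr}\sum_{i:\ h_i\text{ shares a qubit with }G}c_i^2$$
*for every block $G$ and every $H$ on the data qubits with all $|h_i|\le r$. Every block acts on at least one data qubit.*

**Example 2.** In part (b), fix $m$, let $U$ be a checkerboard of polynomial depth, and let all blocks be Haar random. Take $H=Z_1+\frac1{100n}\sum_{j=2}^nZ_j$. Every block is then $1/\operatorname{poly}(n)$-active. Setting the inserted blocks to $\mathbb 1$ leaves an arbitrary nearest-neighbour circuit of that depth, so estimating $E$ to error $1/10$ for given blocks is BQP-hard. The case $m=1$ fits on a two-leg ladder.

## II. Preliminaries

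### A. Idea of the proof

A block has a large derivative if it lies on a short path, and waiting on an idle qubit adds nothing to the length. We arrange the spare qubits in a hierarchy, each used about $b$ times less often than the one below. A path can then climb the hierarchy, skip most of the circuit and descend again. With $k$ levels, it crosses $b^{k+1}$ sweeps while meeting $O(kb+\log n)$ blocks.

For the converse, we assign to each qubit the least cost of a small space-time region joining it to the input. An active block needs this cost to be low. We show that each round with an active block in its core increases the list of the $k+1$ lowest costs in lexicographic order. Counting the possible lists gives Theorem 1.

Hierarchical schedules and binomial trade-offs of this kind are familiar from dynamic data structures [15] and from checkpointing in automatic differentiation [16].

### B. The support walk

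Let $\sigma_t$ be the support of a uniformly random nontrivial Pauli string on $e_t$, drawn independently for each $t$. Define a walk on sets of qubits, running backwards in time:
$$S_{t-1}=\begin{cases}S_t,&S_t\cap e_t=\emptyset,\\ (S_t\setminus e_t)\cup\sigma_t,&\text{otherwise.}\end{cases}$$

**Proposition 1 (Uvarov and Biamonte [1]).** *We have $V_G(H)=\sum_ic_i^2V_G(h_i)$. For the walk started at $S_M=\operatorname{supp}h$,*
$$V_{G_t}(h)=\gamma_t\,\mathbb E\!\left[\mathbf 1\{S_t\cap e_t\ne\emptyset\}\,3^{-|S_0|}\right],\qquad \gamma_t=\frac{2\cdot4^{|e_t|}}{4^{|e_t|}-1}\in\left(2,\tfrac83\right]. \tag{4}$$

This restates Lemma 1 and Propositions 1–3 of [1]. Averaging removes the cross terms $h_i\otimes h_j$. A block leaves $P\otimes P$ unchanged if $P$ is trivial on its qubits, and otherwise replaces that part of $P$ by a uniform nontrivial string. The differentiated block gives zero in the first case and an extra factor $\gamma_t$ in the second. Given the support $S_0$, the letters at the input are independent and uniform in $\{X,Y,Z\}$. The string contributes exactly when they are all $Z$.

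### C. Short paths give large derivatives

The following is a form of the path bound of Zhang, Liu and Zhang [5].

**Lemma 1.** *Suppose that all blocks act on two qubits. Let $P_1,\dots,P_r$ be paths of total length $L$, one ending at each of the $r$ qubits of $\operatorname{supp}h$. If $P_1$ passes through $G$, then $V_G(h)\ge 3^{-r}5^{-L}$.*

*Proof.* For each block $G_s$ on one of the paths, take the lowest-numbered path through it. Require $\sigma_s$ to be the single qubit on which that path enters the block. Each requirement has probability $3/15$, so all hold with probability at least $5^{-L}$.

On this event, backward induction shows that every qubit of $S_s$ is occupied by one of the paths at time $s$, that $|S_s|\le r$, and that $S_s$ contains the qubit occupied by $P_1$. Thus the walk meets $G$ and $|S_0|\le r$. Apply (4). ∎

### D. Large derivatives need cheap histories

**Definition 4 (History).** A *history* of a set $A$ at time $t$ is a sequence of nonempty sets $A_0,\dots,A_t=A$ obeying the following rule. If $e_s$ is contained in $A_s$ or disjoint from it, then $A_{s-1}=A_s$. Otherwise $A_{s-1}$ is $A_s\cup e_s$ or $A_s\setminus e_s$. The *cost* of the history is $\sum_s|A_s\triangle A_{s-1}|$. Let $f_t(A)$ be the least cost, with $f_t(\emptyset)=\infty$.

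Every history has the following property.

> (H) The set $A_{s-1}$ contains all of $e_s$ or none of it. In the first case, $A_s$ meets $e_s$.

**Lemma 2.** *If $G_t$ is $\varepsilon$-active, then $f_t(\{q\})\le N$ for every $q\in e_t$.*

*Proof.* Let $p_t(S)$ be the expectation of $3^{-|S_0|}$ for the walk started from $S$ at time $t$. For fixed $\sigma_1,\dots,\sigma_t$ the walk preserves inclusion, so $p_t(S)\le p_t(\{q\})$ whenever $q\in S$. Also, $p_t(\{q\})$ is the same for all $q\in e_t$. Proposition 1 therefore gives
$$V_{G_t}(H)\le\tfrac83\,\|c\|^2\,p_t(\{q\}),\qquad q\in e_t. \tag{5}$$

Define
$$W_t(A)=2^{-|A|}\sum_{\emptyset\ne S\subseteq A}3^{|S|}p_t(S).$$
Then $1+2^{|A|}W_t(A)$ is the sum of $p_t(\operatorname{supp}P)$ over all Pauli strings $P$ supported in $A$. If $e_t$ is contained in $A$ or disjoint from it, then $W_t(A)=W_{t-1}(A)$.

Otherwise, put $u=|e_t\cap A|\ge1$ and $v=|e_t\setminus A|\ge1$. The block spreads the $4^u-1$ nontrivial strings on $e_t\cap A$ evenly over the $4^{u+v}-1$ nontrivial strings on $e_t$. With $\alpha=(4^u-1)/(4^{u+v}-1)$, the sum over strings on $A$ thus becomes $\alpha$ times the sum on $A\cup e_t$ plus $1-\alpha$ times the sum on $A\setminus e_t$. Hence
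$$W_t(A)=\frac{2^v(4^u-1)\,W_{t-1}(A\cup e_t)+2^u(4^v-1)\,W_{t-1}(A\setminus e_t)}{4^{u+v}-1}. \tag{6}$$
This is the standard recursion for average purities [13,14], with the contribution of the identity removed.

We claim that $W_t(A)\le(4/5)^{f_t(A)}$. At $t=0$ this follows from $W_0(A)=1-2^{-|A|}$. In the case (6), we have
$$f_{t-1}(A\cup e_t)\ge f_t(A)-v,\qquad f_{t-1}(A\setminus e_t)\ge f_t(A)-u .$$
The induction step therefore reduces to
$$\left(\tfrac58\right)^v\frac{1-4^{-u}}{1-4^{-u-v}}+\left(\tfrac58\right)^u\frac{1-4^{-v}}{1-4^{-u-v}}\le1 .$$
For $u=v=1$ this is an equality. If exactly one of $u,v$ equals 1, the left side is at most $\frac45\cdot\frac{25}{64}+\frac58=\frac{15}{16}$. If both exceed 1, it is at most $\frac{50}{64}$. This proves the claim.

Since $p_t(\{q\})=\frac23W_t(\{q\})$, inequality (5) gives $\varepsilon\le2(4/5)^{f_t(\{q\})}$. ∎

## III. Proof of Theorem 1

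### A. From histories to tubes

A history can acquire qubits that no route within it joins to the input. We first remove them.

**Definition 5 (Tube).** A *tube* is a sequence $B_0,\dots,B_t$ of sets of fewer than $n$ qubits such that

- $B_s\setminus e_s=B_{s-1}\setminus e_s$, and
- $B_s$ meets $e_s$ only if $B_{s-1}$ does.

Step $s$ is a *leak* if $e_s$ meets $B_{s-1}$ but is not contained in $B_{s-1}\cap B_s$.

At a step that is not a leak, $B_s=B_{s-1}$, and $e_s$ lies entirely inside or entirely outside this set.

**Lemma 3.** *If $f_t(\{q\})\le N\le n-2$, there is a tube with $B_t=\{q\}$ and at most $2N$ leaks.*

*Proof.* Take a history $(A_s)$ of $\{q\}$ with cost at most $N$. Its sets have at most $N+1<n$ elements. Put $B_0=A_0$. If $B_{s-1}$ meets $e_s$, put $B_s=(B_{s-1}\setminus e_s)\cup(A_s\cap e_s)$, and otherwise put $B_s=B_{s-1}$. This is a tube with $B_s\subseteq A_s$. By (H) it never becomes empty, so $B_t=\{q\}$.

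At most $N$ leaks have $A_s\ne A_{s-1}$. At any other leak, (H) gives $e_s\subseteq A_{s-1}=A_s$. Then $e_s\subseteq B_s$ and $e_s\not\subseteq B_{s-1}$, so $|A_s\setminus B_s|$ decreases. This nonnegative quantity starts at zero and increases at step $s$ by at most $|A_s\setminus A_{s-1}|$. It can therefore decrease at most $N$ times. ∎

### B. A monotone list

Put $K=2N$. Let $\varphi_t(q)$ be the least number of leaks of a tube $B_0,\dots,B_t$ with $q\in B_t$. If there is no such tube with at most $K$ leaks, set $\varphi_t(q)=K+1$. We call $\varphi_t(q)$ the *value* of $q$. By Lemmas 2 and 3, the qubits of an $\varepsilon$-active block $G_t$ have value at most $K$ at time $t$.

Let $x^-$ and $x^+$ be the minimum and maximum of $\varphi_{t-1}$ on $e_t$. Then
$$\varphi_t(q)\ge\varphi_{t-1}(q)\quad(q\notin e_t),\qquad \varphi_t(q)\ge\min\{x^-+1,\,x^+\}\quad(q\in e_t). \tag{7}$$
Both inequalities are clear if $\varphi_t(q)=K+1$. Otherwise take an optimal tube. If $q\notin e_t$, then $q\in B_{t-1}$. If $q\in e_t$, then $B_{t-1}$ meets $e_t$. Either step $t$ is a leak, giving at least $x^-+1$ leaks in total, or $e_t\subseteq B_{t-1}$, giving at least $x^+$.

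Let $\ell_t$ be the list of the $k+1$ smallest values of $\varphi_t$, with multiplicity, in nondecreasing order.

**Lemma 4.** *The list $\ell_t$ is lexicographically nondecreasing in $t$. Suppose that it is constant during a round, with last entry $x$. Then for every $y\le x$, the set $L_y=\{q:\varphi(q)<y\}$ is constant during the round, and no block of the round meets both $L_y$ and its complement.*

*Proof.* Suppose that some value changes at step $t$. Let $z$ be the smallest old value among the qubits whose values change. We claim that all these qubits end with values greater than $z$.

By (7), a value that changes must increase, except possibly on $e_t$ when $x^-<x^+$. In that case a qubit of value $x^-$ changes, so $z\le x^-$, and all new values on $e_t$ are at least $x^-+1$. This proves the claim.

The multiplicities of the values below $z$ are thus unchanged, and the multiplicity of $z$ drops. Hence $\ell_t\ge\ell_{t-1}$, with strict inequality if $z$ is below the last entry of $\ell_{t-1}$.

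If the list is constant, every change therefore has $z\ge x$. No qubit enters or leaves $L_y$, and the values on $L_y$ stay fixed. A block meeting both $L_y$ and its complement would have $x^-<y\le x^+$. By (7) it would change a value on $L_y$, which is impossible. ∎

### C. Counting the rounds

Consider a round that runs from time $s$ to time $t$ and has an $\varepsilon$-active block in its core. We show that $\ell_t\ne\ell_s$. Suppose otherwise, so that the list is constant during the round, and let $x$ be its last entry.

First, some core qubit $q$ has
$$y:=\varphi_t(q)\le\min\{x,K\}.$$
If $x=K+1$, take a qubit of the active block. It belongs to $L_{K+1}$, which is constant by Lemma 4. If $x\le K$, at least $k+1$ qubits have value at most $x$, and at most $k$ qubits lie outside the core.

Choose a tube with $q\in B_t$ and exactly $y$ leaks. Note that $q\notin L_y$. For $s<j\le t$, if $B_j$ contains a qubit outside $L_y$, then so does $B_{j-1}$. Indeed, if that qubit is not in $e_j$, it also belongs to $B_{j-1}$. If it is in $e_j$, then $B_{j-1}$ meets $e_j$, and $e_j$ is disjoint from $L_y$ by Lemma 4.

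Thus $B_s$ contains a qubit of value at least $y$, and the tube has already had all its $y$ leaks by time $s$. During the round it is therefore constant, and no block joins it to its complement. Since it contains $q$, it contains the whole core. This contradicts $|B_t|<n$.

Each round under consideration thus strictly increases the list. There are $\binom{K+k+2}{k+1}$ nondecreasing lists of length $k+1$ with entries in $\{0,\dots,K+1\}$, which proves the theorem. ∎

## IV. Proof of Theorem 2 and Corollary 1

We give the construction in a form that also covers Theorem 3(b).

### A. Relays and exchanges

Partition the data qubits into *clusters*, and give each cluster its own spare qubits $a_1,\dots,a_k$. We count these as part of the cluster. Data qubits have *level* 0, and $a_j$ has level $j$.

**Definition 6 (Relay).** A *relay* on a cluster consists of runs $X_1,\dots,X_k$ of two-qubit blocks within the cluster, with two properties.

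1. From its start to its end, $X_1$ contains a route from each data qubit of the cluster to $a_1$. For $j\ge2$, $X_j$ contains such a route from $a_{j-1}$ to $a_j$.
2. $X_j$ acts exactly once on $a_j$ and never on $a_{j+1},\dots,a_k$.

The *depth* of the relay is the sum over $j$ of the largest length of a route in $X_j$.

Fix a relay of depth at most $d$ on each cluster. An *exchange of level $j$* applies $X_1,\dots,X_j$ in every cluster, and then applies fresh blocks in the same positions in reverse order. An exchange of level 0 is empty.

Put $b=\lceil T^{1/(k+1)}\rceil\ge2$ and $\Lambda=d+(k+1)b$. If $U_1,\dots,U_T$ are the sweeps of $U$, the extension is the sequence
$$Y_0,\ U_1,\ Y_1,\ U_2,\ \dots,\ U_T,\ Y_T .$$
Here $Y_0$ and $Y_T$ are exchanges of level $k$. For $0<\tau<T$, the level of $Y_\tau$ is the largest $j\le k$ such that $b^j$ divides $\tau$.

The schedule has three spacing properties, the last because $T\le b^{k+1}$.

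- At most $b$ sweeps separate consecutive nonempty exchanges.
- For $1\le i<k$, at most $b-1$ exchanges of level $i$ lie between consecutive exchanges of level greater than $i$.
- At most $b-1$ exchanges of level $k$ lie strictly between $Y_0$ and $Y_T$.

### B. Routes through the extension

**Lemma 5.** *Every wire can be reached from an input by a route of length at most $4\Lambda-2$. From every wire that begins before $Y_T$, there is a route of length at most $4\Lambda-2$ to the output of any prescribed data qubit in the same cluster.*

*Proof.* We begin with the second statement. If the wire begins inside an exchange, stay on its qubit until that exchange ends. This passes at most $2d$ blocks.

Then repeat the following rule. On a qubit of level $i<k$, wait for the next exchange of some level $j>i$. Use the routes in its runs $X_{i+1},\dots,X_j$ to climb to $a_j$, and stay there. Since $Y_T$ has level $k$, the route is on $a_k$ at the midpoint of $Y_T$. The reversed relay takes it to the prescribed output through at most $d$ blocks.

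The climbs use each $X_j$ at most once, so together they pass at most $d$ blocks. Waiting at level 0 passes at most $b$ sweeps, and hence at most $2b$ blocks.

Consider the wait on $a_i$. Sweeps and exchanges of lower level do not touch this qubit. The route meets at most one block while waiting in the exchange where it arrives. It meets two blocks in each of at most $b-1$ intervening exchanges of level $i$, and at most one in the exchange where it leaves. This is again at most $2b$ blocks.

The total length is at most $4d+2(k+1)b\le4\Lambda-2$.

The first statement follows by the same argument backwards in time, because each exchange is a palindrome and the spacing properties are symmetric. A wire inside $Y_0$ is reached directly through at most $2d$ blocks. ∎

**Proposition 2.** *Let $h$ act on $r$ data qubits, and let $G$ be a block of the extension in the causal cone of $h$. If some cluster meets both $G$ and $h$, then $V_G(h)\ge5^{-8r\Lambda}$.*

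*Proof.* There is a route of length at most $4\Lambda-2$ from an outgoing wire of $G$ to a qubit of $\operatorname{supp}h$. If $G$ precedes $Y_T$, this is Lemma 5. If $G$ lies in $Y_T$, the causal cone assumption provides a route, and its length is at most $2d$.

By Lemma 5, we can join the input to $G$ and to each of the other $r-1$ qubits of $h$. The resulting paths have total length $L\le(r+1)(4\Lambda-2)+1$. Thus $L+r\le4(r+1)\Lambda\le8r\Lambda$, and Lemma 1 applies. ∎

### C. Completing the proofs

*Proof of Theorem 2.* Use a single cluster. To form $X_1$, pair up the data qubits, apply a block to each pair, and retain one qubit from each pair together with any unpaired qubit. Repeat until one qubit remains, and then apply a block between it and $a_1$. For $j\ge2$, let $X_j$ be a single block on $a_{j-1},a_j$.

This relay has depth $d=\lceil\log_2n\rceil+k$. Each of the $T+1$ exchanges has at most $2(n+k)$ blocks. Since $b\le2T^{1/(k+1)}$ and $k+1\le\mu$, we have $\Lambda\le\log_2n+3\mu$. As $8\log_25<19$, Propositions 1 and 2 give (2). By Lemma 5, every block of $U$ lies in the causal cone of every data qubit. ∎

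*Proof of Corollary 1.* The lower bound in (3) is Theorem 2. For the upper bound, take any $k$-extension and any $H$ for which all blocks of $U$ are $\varepsilon$-active. Divide the extension into $T$ rounds, each containing one sweep. Each round has a core containing all data qubits. By Theorem 1, either $N\ge n-1$ or
$$T<\binom{2N+k+2}{k+1}.$$

In the second case, $2k\le\log_2T<2N+k+2$, so $k<2N+2$. The estimate $\binom aj\le(\mathrm ea/j)^j$ now gives
$$\mu<\mathrm e\,(2N+k+2)<11(N+1).$$
In both cases $N+1\ge\min\{n,\mu/11\}$. Together with $\varepsilon\le2(4/5)^N$, this proves (3).

In the range of (3), an inverse-polynomial value of $\varepsilon_k(U)$ is therefore equivalent to $\mu=O(\log n)$. For fixed $k$, this says $T=O(\log^{k+1}n)$. The bounded values $T<4^k$ are covered by Theorem 2.

Now let $T=n^{\Theta(1)}$. Theorem 2 shows that $k=\lceil\log_2T\rceil$ suffices. For necessity we may assume $k\le\frac12\log_2T$. With $\xi=\ln T/(k+1)$, we have $\mu=(\mathrm e^\xi/\xi)\ln T$. Thus $\mu=O(\log n)$ forces $\xi=O(1)$, that is, $k=\Omega(\log n)$. ∎

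## V. Proof of Theorem 3

### A. The line and the ring

A circuit on a line is also a circuit on a ring, so we treat the ring. Fix arbitrary values of the blocks, a time $t$ and a site $j$.

Every qubit $q$ satisfies $f_t(\{q\})\le N$. To see this, apply Lemma 2 to the last block on $q$ up to time $t$, and keep the history constant afterwards. If there is no such block, the cost is zero. Choose histories $(A_s)$ of $\{1\}$ and $(A'_s)$ of $\{j\}$ at time $t$, each of cost at most $N$.

Start at any qubit of $A_0$ and move forward in time. Whenever a block $G_s$ acts on the current qubit, move to a qubit of $A_s\cap e_s$, which exists by (H). This gives a nearest-neighbour walk that stays in $A_s$ and ends at qubit 1. Lift it to a walk $x_s$ on the integers with $x_t=1$. In the same way, $(A'_s)$ gives a lifted walk $x'_s$ with $x'_t=j$.

Let $J_s$ be the image modulo $n$ of the integer interval $[x_s,x'_s]$, which is empty if $x_s>x'_s$. Put
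$$R_s=A_s\cup A'_s\cup J_s .$$
Then $R_t=\{1,\dots,j\}$, and $R_s$ agrees with $R_{s-1}$ outside $e_s$. By (H), each step falls into one of two cases.

1. The set $e_s$ is contained in $A_{s-1}$ or in $A'_{s-1}$, say in the former. Then $e_s\subseteq R_{s-1}$, and $R_s\triangle R_{s-1}\subseteq A_{s-1}\setminus A_s$.

2. The set $e_s$ is disjoint from both. Neither walk is on $e_s$, so $J_s=J_{s-1}$. If one qubit of $e_s$ lies in $J_{s-1}$, it has a lift strictly between the two walks, so its neighbour lies in $J_{s-1}$ as well. Hence $e_s$ is inside $R_{s-1}$ or disjoint from it. Moreover, $R_s\triangle R_{s-1}\subseteq(A_s\setminus A_{s-1})\cup(A'_s\setminus A'_{s-1})$.

In both cases $G_s$ acts on one side of the cut defined by $R_{s-1}$, so it preserves the Schmidt rank across that cut. Moving one qubit across a cut at most doubles the rank. The initial rank is 1, and $\sum_s|R_s\triangle R_{s-1}|\le2N$. The rank across $R_t$ at time $t$ is therefore at most $4^N$. Finally, $\log_{5/4}4<6.3$.

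The simulation is the standard one for matrix product states [17]. Applying a block, including one on the closing edge of the ring, multiplies each bond dimension by at most 4. Exact recompression brings it back to the Schmidt rank. Each such step, and the final evaluation of a Pauli string, takes $\operatorname{poly}(n,4^N)$ operations. This proves (a).

### B. The line with side qubits

Put $k=\lceil\log_2T\rceil$, so that $b=2$. Divide the line into intervals whose lengths are at least $mk$ and less than $2mk$. Each interval forms a cluster with $k$ consecutive side qubits $a_1,\dots,a_k$ attached to it. The remaining side qubits are unused.

Let $X_1$ consist of a staircase from each end of the interval to the site carrying $a_1$, followed by the block between that site and $a_1$. It has at most $2mk$ blocks. For $j\ge2$, let $X_j$ consist of the $m+2$ blocks along the hardware path from $a_{j-1}$ to $a_j$.

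This relay has at most $5mk$ blocks, each acting on a data qubit. The extension therefore has $O(nT)$ blocks, and $\Lambda\le5mk+2(k+1)\le9mk$. If $G$ shares a qubit with $h_i$, then Proposition 2 applies and gives
$$V_G(h_i)\ge5^{-72\,mrk}\ge(2T)^{-168\,mr},$$
because $2^k\le2T$ and $72\log_25<168$. Summing by Proposition 1 proves (b). ∎

## VI. Conclusions and future work

In the model of [1], a full-width causal cone and polynomially many blocks on every data qubit are compatible with an inverse-polynomial gradient variance in every block. For circuits of connecting sweeps, a fixed number $k$ of spare qubits supports depth $\Theta(\log^{k+1}n)$, and polynomial depth takes $\Theta(\log n)$ of them. Theorem 3 gives a precise form to the suggestion in [1] that hardware topology matters.

The results have several limits. They concern variances at random parameters and do not show that an optimizer finds a good minimum. The exponents in the constructions are large and have not been optimized. The spare qubits are assumed to be noiseless while idle. The lower bound covers the insertion of local 2-designs into a given sequence of blocks. It does not cover recompiling the circuit, or using structured gates or correlated parameters.

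Natural next steps are to find the best constant multiplying $\mu$ in the exponent of (3), and to determine the trade-off between depth and the density of spare qubits on higher-dimensional lattices.

## References

1. A. V. Uvarov and J. D. Biamonte, "On barren plateaus and cost function locality in variational quantum algorithms," J. Phys. A **54**, 245301 (2021), arXiv:2011.10530.
2. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, "Barren plateaus in quantum neural network training landscapes," Nat. Commun. **9**, 4812 (2018).
3. M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles, "Cost function dependent barren plateaus in shallow parametrized quantum circuits," Nat. Commun. **12**, 1791 (2021).
4. J. C. Napp, "Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze," arXiv:2203.06174.
5. H.-K. Zhang, S. Liu, and S.-X. Zhang, "Absence of barren plateaus in finite local-depth circuits with long-range entanglement," Phys. Rev. Lett. **132**, 150603 (2024), arXiv:2311.01393.
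6. A. Deshpande, M. Hinsche, K. Najafi, K. Sharma, R. Sweke, and C. Zoufal, "Dynamic parameterized quantum circuits: expressive and barren-plateau free," arXiv:2411.05760.
7. Z. Chen, Y. Shao, Z. Liu, and Z. Wei, "Taming barren plateaus in arbitrary parameterized quantum circuits without sacrificing expressibility," arXiv:2511.13408.
8. S. Shirgure, E. Kökçü, and S. Niu, "Challenges in barren plateau mitigation with dynamic parameterized quantum circuits," arXiv:2606.23751.
9. Y. Yao and Y. Hasegawa, "Avoiding barren plateaus with entanglement," arXiv:2406.03748.
10. M. Cerezo et al., "Does provable absence of barren plateaus imply classical simulability?" Nat. Commun. **16**, 7907 (2025).
11. A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes, and H.-Y. Huang, "Classically estimating observables of noiseless quantum circuits," arXiv:2409.01706.
12. D. Malz and R. Trivedi, "Computational complexity of isometric tensor network states," arXiv:2402.07975.
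13. A. Nahum, S. Vijay, and J. Haah, "Operator spreading in random unitary circuits," Phys. Rev. X **8**, 021014 (2018).
14. A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brandão, "Random quantum circuits anticoncentrate in log depth," PRX Quantum **3**, 010333 (2022).
15. J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," J. Algorithms **1**, 301 (1980).
16. A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," Optim. Methods Softw. **1**, 35 (1992).
17. G. Vidal, "Efficient classical simulation of slightly entangled quantum computations," Phys. Rev. Lett. **91**, 147902 (2003).
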